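# Pointwise adaptation without the logarithm at most points: a half-exponential law for density estimation with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate a bounded density from right-censored data, on a fixed interval where the probability of being at risk is bounded below. Both bounds are known. Let $R(x)$ be the squared error at $x$, divided by the bias–variance bound of the ideal local polynomial window at $x$. At a prescribed point, the risk must in general exceed this bound by a factor $\log n$. We show that the factor can be avoided at most points. Without any smoothness assumption, one block shrinkage estimator keeps every moment $E\int R^k$ bounded, uniformly in the sample size, the density and the censoring distribution.

We also determine the best possible tails. Let $\Phi$ be continuous with $\Phi(t)/t$ nondecreasing. The expected length of $\{x:R(x)>t\}$ can be kept below $1/\Phi(t/C)$ if and only if $\Phi(t\Phi(t))$ grows at most exponentially. The boundary is thus essentially a functional square root of the exponential. Finally, under a tail bound of order $t^{-k}+n^{-1}$ with $k\ge1$, the smallest attainable order of $\sup_xR(x)$ is exactly $(\log n)^{k+1}$.

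*MSC:* primary 62G07; secondary 62G20, 62N02

*Keywords:* Block thresholding; Censored data; Density estimation; Kaplan–Meier integrals; Oracle inequality; Spatial adaptation

## 1. Introduction

A lifetime density can be smooth over most of a follow-up period and change abruptly elsewhere. A good estimate should smooth heavily in the first region and lightly in the second, although the regions are unknown and some lifetimes are censored. We ask how closely an estimator can follow, point by point, an oracle that knows the right amount of smoothing at each point.

Let $X_1,\dots,X_n\ge0$ be i.i.d. lifetimes with distribution function $F$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times with distribution function $G$, independent of the lifetimes. The data are $Z_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$. The target is the density $f$ of $F$ on a fixed interval, rescaled to be $[0,1]$.

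Ideal spatial adaptation was formulated by Donoho and Johnstone [11]. Lepski, Mammen and Spokoiny [17] and Goldenshluger and Nemirovski [14] match the ideal local window up to a factor $\log n$. Logarithmic bounds that hold at all points simultaneously are given by Gach, Nickl and Spokoiny [12] and by Ročková and Rousseau [19]. For the risk at a prescribed point, the logarithm cannot be removed [16,4].

For integrated risks it can be removed. This is the purpose of block thresholding [15,5,9], and tree pruning has the same effect [10]. Cai and Low [6] treat risks over shrinking neighborhoods, and Cai, Low and Zhao [7] study conflicts between global and pointwise minimax rates. Li [18] extends block thresholding to censored data, with a block length chosen to serve both global and pointwise accuracy. He obtains the minimax integrated rate over Besov balls with $p\ge2$, and loses a power of $\log n$ when $1\le p<2$.

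Integrated bounds do not settle the pointwise question. The integrated error is dominated by the roughest part of the curve, so it can be optimal while the estimate is far from ideal elsewhere. The lower bounds of [16,4] do not settle it either, because their unfavorable curves are built around a single point.

This paper determines the attainable tails of the ratio of the error to the ideal risk, as the location varies. We construct an estimator for which all moments of this ratio are bounded, with no factor depending on $n$. We then give a necessary and sufficient condition for a tail bound to be attainable, and find what such a bound costs at the worst point. To our knowledge these results are new for complete data as well.

Section 2 defines the estimator and Section 3 states the results. The proofs are in Section 4, except for two deviation bounds proved in the Appendix.

## 2. Block clipping wavelet estimators

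Fix $A>0$, $\eta\in(0,1)$ and an integer $m\ge1$, and let $n\ge3$. Let $\mathcal F$ consist of all $F$ whose restriction to $[0,1]$ has a density $0\le f\le A$, and for which $1-F(1)\ge\eta$. Let $\mathcal G$ consist of all $G$ with $P(Y\ge1)\ge\eta$. Censoring atoms are allowed, and so is the absence of censoring on $[0,1]$. We write $|E|$ for Lebesgue measure. All polynomials have degree less than $m$.

As in [14], the local approximation error and the ideal risk are
$$
b(x,h)=\inf_{P}\ \sup_{y\in[0,1],\,|y-x|\le h}|f(y)-P(y)|,\qquad
r_n(x)=\inf_{0<h\le1}\Big\{b(x,h)^2+\frac1{nh}\Big\},
$$
where $P$ ranges over polynomials. Note that $r_n$ contains no logarithm. The *loss ratio* of an estimator $\hat f$ is
$$
R(x)=\frac{(\hat f(x)-f(x))^2}{r_n(x)},\qquad 0\le x<1 .
$$

A *gauge* is a continuous function $\Phi$ on $[0,\infty)$ such that $\Phi(t)=t$ on $[0,1]$ and $\Phi(t)/t$ is nondecreasing. In particular $C\Phi(t)\le\Phi(Ct)$ for $C\ge1$. The decisive condition is that, for some $D\ge1$,
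$$
\Phi\big(t\,\Phi(t)\big)\le e^{Dt}\qquad\text{for all }t\ge1. \tag{H}
$$
For the rest of this section fix a gauge satisfying (H), and put $\Gamma(t)=t\Phi(t)$.

**Linear estimators.** Let $2^J\le n<2^{J+1}$. A *cell* is a half-open dyadic subinterval of $[0,1)$ of length at least $2^{-J}$. There are fewer than $2n$ cells. For a cell $Q$ put $\sigma_Q^2=1/(n|Q|)\le1$. Let $\phi_{Q,1},\dots,\phi_{Q,m}$ be the orthonormal Legendre polynomials on $Q$, extended by zero, and let $K_Q$ be the orthogonal projection onto their span. Since $\sum_k\phi_{Q,k}^2\le m^2/|Q|$,
$$
\|K_Qg\|_\infty\le m|Q|^{-1/2}\|K_Qg\|_2\le m\|g\|_\infty. \tag{2.1}
$$

Split the sample into two parts, each of size at least $n/3$. Let $\nu(g)$ and $\nu'(g)$ be the integrals of $g$ over $[0,1]$ against their respective Kaplan–Meier estimators. Put
$$
\hat K_Q=\sum_k\nu(\phi_{Q,k})\phi_{Q,k},\qquad \hat K'_Q=\sum_k\nu'(\phi_{Q,k})\phi_{Q,k}.
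$$

**Evidence in a block.** Define the constants
$$
\kappa=18e^{12/\eta^2}A\eta^{-5}(1+A/\eta)^2,\qquad
\gamma=\min\Big\{\frac1{4\kappa+2},\ \frac1{2m(m+1)A}\Big\}.
$$
A function $g$ supported in a cell $I$ is *admissible* if $\|g\|_\infty\le1/(m+1)$. Its score is then
$$
S_I(g)=n\,\nu(g-K_Ig)-(\kappa+1)\,n\|g\|_2^2 .
$$
Otherwise we set $S_I(g)=-\infty$.

For cells $Q\subseteq I$ write $W_Q=|I|/|Q|$. We use two weighted lists of functions on $I$.

1. *Sparse list.* Take any family $\mathcal Q$ of disjoint cells in $I$, any indices $k_Q\le m$, and any nonzero integers $z_Q$. Include
$$
g=\frac{\gamma}{\sqrt n}\sum_{Q\in\mathcal Q}z_Q\phi_{Q,k_Q},\qquad\text{with weight}\quad w=\prod_{Q\in\mathcal Q}\frac1{8mz_Q^2W_Q^2}.
$$
The empty family gives $g=0$ and $w=1$.

2. *Dense list.* For each division of $I$ into $W\ge2$ equal cells $Q$, include
$$
g=W^{-0.2}\Big(\sum_Q\hat K'_Q-\hat K'_I\Big),\qquad\text{with weight}\quad w=1/W.
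$$

The evidence that $f$ is not a polynomial on $I$ is
$$
V(I)=\max\{S_I(g)+\log w\}\ \ge0,
$$
where the maximum is over both lists. Only finitely many entries are admissible. Define the radius $B(I)>0$ by
$$
B(I)^2=8\sigma_I^2\,\Gamma\big(1+V(I)/D\big). \tag{2.2}
$$

**The estimator.** Let $I_0\supset\dots\supset I_J$ be the cells containing $x$. Start with the value $\hat K_{I_J}(x)$. For $j=J,J-1,\dots,0$ in turn, replace the current value by the nearest point of
$$
\big[\hat K_{I_j}(x)-B(I_j),\ \hat K_{I_j}(x)+B(I_j)\big]. \tag{2.3}
$$
Finally, replace it by the nearest point of $[0,A]$. The result is $\hat f_\Phi(x)$.

We also use a variant $\hat f^*_\Phi$, in which $B(I)$ is replaced by $\infty$ whenever $V(I)>3\log n$.

**Remark 2.1.** The differences $\hat K_{I_{j+1}}(x)-\hat K_{I_j}(x)$ are the terms of the empirical expansion in Alpert's multiwavelets [1]. All terms supported in $I$ form a block, and (2.3) clips the sum of that block at height $B(I)$.

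Several ingredients have precedents. Intervals around a chain of linear estimators appear in [16,14], windows selected by tests of fit in [22], and truncation of wavelet coefficients in [20]. Sparse and dense tests are combined in [21,3], and the split-sample score is in the spirit of [24]. The new element is (2.2), which converts evidence into a permitted oscillation at the rate $\Gamma$.

**Remark 2.2.** As with the threshold in [18], the constants use a bound on $f$ and a bound on the probability of being at risk. They are chosen for the proofs, and we make no claim about numerical performance.

## 3. Main results

The first theorem is a pointwise oracle inequality with no logarithm.

**Theorem 3.1.** *Let the gauge $\Phi$ satisfy (H). There is a constant $C=C(A,\eta,m,D)$ such that the loss ratio of $\hat f_\Phi$ has the following property. For all $n\ge3$, $F\in\mathcal F$ and $t>0$, there is a nonrandom set $E_t$ with*
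$$
|E_t|\le\frac1{\Phi(t/C)},\qquad
\sup_{G\in\mathcal G}\ \sup_{x\notin E_t}P\big(R(x)>t\big)\le\frac1{\Phi(t/C)} .
$$
*In particular, $E\,|\{x:R(x)>t\}|\le1/\Phi(t/(2C))$.*

The second theorem shows that (H) is exactly the right condition, for arbitrary estimators.

**Theorem 3.2.** *For a gauge $\Phi$, the following are equivalent.*

(a) *There are estimators and a constant $C\ge1$ such that, for all $n\ge3$, $t>0$, $F\in\mathcal F$ and $G\in\mathcal G$,*
$$
E\,|\{R>t\}|\le1/\Phi(t/C).
$$

(b) *For some $G\in\mathcal G$, there are estimators, which may use $G$, and a constant $C\ge1$ such that, for each fixed $t>0$,*
$$
\liminf_{n\to\infty}\ \inf_{F\in\mathcal F}P\big(|\{R>t\}|\le1/\Phi(t/C)\big)\ge2/3 .
$$

(c) *$\Phi$ satisfies (H) for some $D$.*

**Remark 3.1.** Apart from the inner factor $t$, condition (H) says that $\Phi\circ\Phi$ grows at most exponentially. Tails of order $\exp\{-(\log t)^k\}$ and $\exp\{-e^{(\log\log t)^k}\}$ are attainable for every $k\ge1$. Tails of order $\exp\{-t^\varepsilon\}$ and $\exp\{-e^{(\log t)^\varepsilon}\}$ are unattainable for every $\varepsilon>0$.

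Accuracy at most points has a price at the worst point.

**Theorem 3.3.** *Let the gauge $\Phi$ satisfy (H), and fix $G\in\mathcal G$. Consider the requirement that, for some constant $C$,*
$$
E\,|\{R>t\}|\le\frac1{\Phi(t/C)}+\frac1n\qquad\text{for all }n\ge3,\ t>0,\ F\in\mathcal F. \tag{3.1}
$$

1. *The estimator $\hat f^*_\Phi$ satisfies (3.1). For a constant $C'$ and all $F\in\mathcal F$, it also satisfies*
$$
P\Big(\sup_xR(x)\le C'\log n\cdot\Phi(C'\log n)\Big)\ge1-C'/n .
$$
*The constants do not depend on $G$.*

2. *For any estimators satisfying (3.1), there is $c>0$ such that, for all large $n$,*
$$
\sup_{F\in\mathcal F}P\Big(\operatorname*{ess\,sup}_xR(x)>c\log n\cdot\Phi(c\log n)\Big)>1/2 .
$$

*If $\Phi(t)=t^k$ for $t\ge1$, where $k\ge1$, both bounds have order $(\log n)^{k+1}$.*

**Remark 3.2.** The classical simultaneous guarantee is incompatible with Theorem 3.1. Suppose that $\sup_xR(x)\le K\log n$ with probability at least $2/3$ for all $F\in\mathcal F$. Apply Lemma 4.5 below with $v=\frac12\log n$ and $u=\max\{1,K/c_0\}\log n$. For large $n$ and some $F$, with probability above $1/2$, the ratio $R$ exceeds $\frac12c_0\log n$ on a set whose length is bounded away from zero.

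**Corollary 3.1.** *Let $\Phi(t)=t\exp\{(\log t)^2\}$ for $t\ge1$. The single estimator $\hat f_\Phi$ satisfies the following, uniformly in $n\ge3$, $F\in\mathcal F$ and $G\in\mathcal G$.*

1. *For every $k\ge1$, $E\int_0^1R^k\le C_k$. Hence, for every $\varepsilon>0$,*
$$
E\big(\hat f_\Phi(x)-f(x)\big)^2\le(C_k/\varepsilon)^{1/k}\,r_n(x)
$$
*outside a nonrandom set of length at most $\varepsilon$.*

2. *Let $1\le p,q\le\infty$, $1/p<s<m$ and $1\le r<p(2s+1)$. Uniformly over $\|f\|_{B^s_{p,q}[0,1]}\le M$,*
$$
E\|\hat f_\Phi-f\|_r^r\le Cn^{-rs/(2s+1)} .
$$

**Remark 3.3.** The value $r=2$ is always allowed in part 2. Thus $\hat f_\Phi$ avoids the factor $(\log n)^{(2-p)/(p(2s+1))}$ in Theorem 3.1 of [18]. For complete data, this integrated rate was already known to be attainable adaptively; see, for example, [8].

**Remark 3.4.** The upper bounds use only the linearity and independence of $\nu$ and $\nu'$, together with Lemma 4.1. They hold in any model that provides two such functionals.

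## 4. Proofs

The radius (2.2) has two tasks. It must be small on a cell where $f$ is nearly polynomial, and this follows from (H) (Lemma 4.2). It must also be large enough on coarser cells that true features are not clipped. Lemma 4.3 gives a nonrandom size that the radius reaches with high probability. Lemma 4.4, the main step, shows that the features exceeding this size occupy a small set, even after a union over all resolution levels. The lower bounds follow from Lemma 4.5.

In the upper bounds, $c$, $C$ and $t_0$ are positive constants depending only on $A,\eta,m,D$. The first two may change between occurrences. Put $\zeta(g)=\nu(g)-\int gf$ and $\zeta'(g)=\nu'(g)-\int gf$.

**Lemma 4.1.** *There is an event $\Omega_1$, determined by the first subsample, with $P(\Omega_1^c)\le e^{-n\eta^2/24}$ and*
$$
E\big[e^{n\zeta(g)}1_{\Omega_1}\big]\le e^{\kappa n\|g\|_2^2}\qquad\text{whenever }\|g\|_\infty\le1 .
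$$
*The same holds for $\zeta'$, with an event $\Omega_2$ determined by the second subsample.*

The proof is in the Appendix. Write $\Omega=\Omega_1\cap\Omega_2$ and $P_\Omega(\cdot)=P(\,\cdot\cap\Omega)$. Applying the lemma to $\pm\lambda g$, with $\lambda=\min\{z/(2\kappa\|g\|_2^2),1/\|g\|_\infty\}$, gives
$$
P_\Omega(|\zeta(g)|\ge z)\le2\exp\Big(-n\min\Big\{\frac{z^2}{4\kappa\|g\|_2^2},\frac z{2\|g\|_\infty}\Big\}\Big), \tag{4.1}
$$
and likewise for $\zeta'$. Using (4.1) for each $\phi_{I,k}$, and then (2.1), we get
$$
P_\Omega\big(\|\hat K_I-K_If\|_\infty>z\big)\le2m\,e^{-cz^2/\sigma_I^2},\qquad0<z\le A. \tag{4.2}
$$

Call a cell $L$ *flat* if $\sup_L|f-P|\le\sigma_L$ for some polynomial $P$.

**Lemma 4.2.** *If $L$ is flat, then $E[e^{V(L)}1_\Omega]\le5$, and for $t>0$,*
$$
P_\Omega\big(B(L)^2>8t\sigma_L^2\big)\le5e^D/\Phi(t).
$$

**Proof.** Let $g$ be admissible and nonrandom. By (2.1), $\|g-K_Lg\|_\infty\le1$. Also $\|g-K_Lg\|_2\le\|g\|_2$, so
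$$
n\int(g-K_Lg)f=n\int_L(g-K_Lg)(f-P)\le\sqrt n\|g\|_2\le n\|g\|_2^2+\tfrac14 .
$$
Lemma 4.1 gives $E[e^{S_L(g)}1_{\Omega_1}]\le e^{1/4}$. By conditioning on the second subsample, this also holds for members of the dense list.

The dense weights sum to at most 1. The sparse weights sum to at most
$$
\prod_{Q\subseteq L}\Big(1+\frac{\pi^2}{24W_Q^2}\Big)\le e,
$$
because $\sum_QW_Q^{-2}\le2$. Hence $E[e^{V(L)}1_\Omega]\le e^{1/4}(1+e)\le5$.

By (H) and (2.2), $\Phi(B(L)^2/(8\sigma_L^2))\le e^{D+V(L)}$. Markov's inequality gives the second claim. $\square$

We now define the nonrandom counterpart of the radius. For cells $Q\subseteq I$, let
$$
\theta(Q,I)=\sigma_Q^{-1}\sup_Q|K_Qf-K_If| .
$$
Put $a=128m^3/\gamma$, and fix $t\ge t_0$, where $t_0\ge aD$ is sufficiently large. The following quantities depend on $t$.

- $v(I)$ is the largest value of $\sum_{Q\in\mathcal Q}\theta(Q,I)^2$ over families $\mathcal Q$ of disjoint cells in $I$, each satisfying $\theta(Q,I)^2\ge\max\{t,a\log W_Q\}$. Thus $v(I)=0$ or $v(I)\ge t$.
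- A number $W>e^{t/a}$ is *dense for $I$* if $I$ divides into $W$ equal cells, at least $W^{0.9}$ of which satisfy $\theta(Q,I)^2\ge t$.
- $U(I)$ is the maximum of $\Gamma(v(I)/(aD))$ and of all $W^{5/4}$ with $W$ dense for $I$.

**Lemma 4.3.** *For $t\ge t_0$ and every cell $I$,*
$$
P_\Omega\big(V(I)<v(I)/a\big)\le e^{-v(I)/a}. \tag{4.3}
$$
*If $U(I)>0$, then*
$$
P_\Omega\big(B(I)^2<8U(I)\sigma_I^2\big)\le Ce^{-t/(2a)}U(I)^{-2/5}. \tag{4.4}
$$

The proof is in the Appendix. Let $H_t$ be the union of all cells $L$ for which some cell $I\supseteq L$ satisfies
$$
\theta(L,I)^2\sigma_L^2\ge8\max\{t\sigma_L^2,\ U(I)\sigma_I^2\}. \tag{4.5}
$$
This set is nonrandom and does not depend on $G$.

**Lemma 4.4.** *For $t\ge t_0$,*
$$
|H_t|\le\frac{4aD}{\Phi(t/(aD))}+Ce^{-t/(20a)} .
$$

**Proof.** For $y\in\{1,2,4,\dots\}$, let $\mathcal I_y$ be the family of maximal cells with $U(I)<y$. Its members are disjoint. For $I\in\mathcal I_y$, let $\mathcal Q_y(I)$ be the family of maximal cells $Q\subseteq I$ satisfying
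$$
\theta(Q,I)^2\ge\max\{t,\ y/W_Q\}. \tag{4.6}
$$

*Step 1: these cells cover $H_t$.* Suppose the pair $(L,I')$ satisfies (4.5). Take the smallest $y$ with $y>U(I')$. Then $y\le\max\{1,2U(I')\}$. Since $t\ge1$ and $\sigma_L\ge\sigma_{I'}$,
$$
\theta(L,I')^2\sigma_L^2\ge4\max\{t\sigma_L^2,\ y\sigma_{I'}^2\}.
$$
Let $I\in\mathcal I_y$ contain $I'$. The triangle inequality gives
$$
\theta(L,I')\sigma_L\le\theta(L,I)\sigma_L+\theta(I',I)\sigma_{I'} .
$$
Therefore one of $Q=L$ and $Q=I'$ satisfies
$$
\theta(Q,I)^2\sigma_Q^2\ge\max\{t\sigma_L^2,y\sigma_{I'}^2\}\ge\max\{t\sigma_Q^2,y\sigma_I^2\}.
$$
This is (4.6). In either case $L$ lies in a member of $\mathcal Q_y(I)$.

*Step 2: members with $\theta(Q,I)^2\ge a\log W_Q$.* These form one of the families in the definition of $v(I)$. By (4.6), their total length divided by $|I|$ is
$$
\sum\frac1{W_Q}\le\frac1y\sum\theta(Q,I)^2\le\frac{v(I)}y\le aD\,\frac{\Gamma^{-1}(y)}y ,
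$$
where the last step uses $U(I)<y$.

Put $t'=t/(aD)$. Such members exist only if $v(I)\ge t$, and then $y>\Gamma(t')$. Since $\Gamma(s)/s^2$ is nondecreasing, $\Gamma^{-1}(y)\le t'\sqrt{y/\Gamma(t')}$ for these $y$. Summing over $I\in\mathcal I_y$, and then over $y$, gives total length at most
$$
aD\sum_{y>\Gamma(t')}\frac{t'}{\sqrt{y\,\Gamma(t')}}\le\frac{4aD\,t'}{\Gamma(t')}=\frac{4aD}{\Phi(t')} .
$$

*Step 3: members with $\theta(Q,I)^2<a\log W_Q$.* Write $W=W_Q$. By (4.6), $W>e^{t/a}$. If $t_0$ is large, (4.6) also gives
$$
y<aW\log W\le W^{5/4}.
$$
Since $U(I)<y$, the number $W$ is not dense for $I$. Hence there are fewer than $W^{0.9}$ members of length $|I|/W$. Summing over dyadic $W$, the total length divided by $|I|$ is at most
$$
\sum_{W\ge\max\{e^{t/a},\,y^{4/5}\}}W^{-0.1}\le Ce^{-t/(20a)}y^{-1/25}.
$$
Summing over $I\in\mathcal I_y$ and over $y$ finishes the proof. $\square$

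The last lemma repeats the two-point argument of [16,4] at many locations. It shows that an estimator must either miss many moderate bumps or produce some large false ones. Put $\mu=\min\{A/2,1-\eta\}$ and $c_0=10^{-6}\mu$.

**Lemma 4.5.** *Let $v\ge1$, $u\ge2v$ and $n\ge ue^v/c_0$. For every $G$ and every estimator there is $F\in\mathcal F$ such that, with probability at least $0.9$,*
$$
|\{R>c_0v\}|\ge c_0\frac vu\qquad\text{or}\qquad|\{R>c_0u\}|\ge c_0e^{-v}\frac vu . \tag{4.7}
$$

**Proof.** Divide $[0,1]$ into $N=\lceil10^5e^v\rceil$ equal segments. Put
$$
h=\frac v{uN},\qquad\epsilon^2=\frac{\mu v}{nh}=\frac{\mu uN}n\le\frac{\mu^2}4 .
$$
Fix a smooth function $\psi$ supported in $(0,1)$, with $|\psi|\le1$, $\int\psi=0$, and $\psi=1$ on an interval of length $1/4$. Let $\psi_i$ be its copy on the central interval of length $h$ in segment $i$. For $\omega\in\{0,1\}^N$, set
$$
f_\omega=\mu+\epsilon\sum_i\omega_i\psi_i\quad\text{on }[0,1].
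$$
Spread the remaining mass $1-\mu$ uniformly on $(1,2)$. All these distributions belong to $\mathcal F$.

Let $T_i$ be the middle half of the interval on which $\psi_i=1$, so that $|T_i|=h/8$. Set $\hat\omega_i=1$ if $\hat f>\mu+\epsilon/2$ on at least half of $T_i$, and $\hat\omega_i=0$ otherwise. If $\hat\omega_i\ne\omega_i$, then $|\hat f-f_\omega|\ge\epsilon/2$ on a subset of $T_i$ of length at least $h/16$. There are two cases.

- If $\omega_i=1$, then $r_n\le16/(nh)$ on $T_i$. So $R\ge\mu v/64$ on that subset.
- If $\omega_i=0$, then $f_\omega$ is constant on the segment and $r_n\le4N/n$ on $T_i$. So $R\ge\mu u/16$ on that subset.

Give $\omega$ the uniform prior, and condition on all the $X$'s and $Y$'s. The likelihood factorizes over segments. Thus the $\omega_i$ are conditionally independent, with odds
$$
O_i=\prod_{l=1}^n\big(1+\epsilon\psi_i(X_l)/\mu\big)
$$
in favor of $\omega_i=1$. Moreover,
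$$
E[O_i\mid\omega_i=1]\le(1+\epsilon^2h/\mu)^n\le e^v,\qquad E[O_i^{-1}\mid\omega_i=1]=1.
$$

Call $i$ *ambiguous* if $1/400\le O_i\le400e^v$. The expected number of indices that have $\omega_i=1$ and are not ambiguous is at most $N/400$. This number therefore exceeds $N/10$ with probability at most $1/40$. Also $P(\sum\omega_i<0.4N)\le e^{-0.02N}$. Hence, with probability at least $0.95$, there are at least $0.3N$ ambiguous indices.

Fix data for which this holds. At least $0.15N$ ambiguous indices have the same value of $\hat\omega_i$.

- If that value is 0, each is wrong with conditional probability at least $1/401$.
- If that value is 1, each is wrong with conditional probability at least $e^{-v}/401$.

By Chernoff's bound, with conditional probability at least $0.95$, the number of wrong indices is at least $N/6000$ in the first case and at least $Ne^{-v}/6000$ in the second. Each wrong index contributes length $h/16=v/(16uN)$.

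Thus (4.7) has probability at least $0.95^2>0.9$ under the prior, and hence under some fixed $\omega$. $\square$

**Proof of Theorem 3.1.** Let $t\ge t_0$ and $x\notin H_t$. If $r_n(x)\ge1/4$, then $R(x)\le4A^2$, so suppose that $r_n(x)<1/4$. Since $r_n(x)\ge1/n$, there is a cell $L\ni x$ with
$$
2r_n(x)\le\sigma_L^2<4r_n(x).
$$
Choose $h$ with $b(x,h)^2+1/(nh)\le2r_n(x)$. Then $|L|\le h$ and $b(x,h)<\sigma_L$, so $L$ is flat. By (2.1), $|f(x)-K_Lf(x)|\le(m+1)\sigma_L$.

If $\sqrt t\,\sigma_L>A$, then $R(x)\le4t$. We may therefore also assume that $\sqrt t\,\sigma_L\le A$.

If $\Pi$ is the projection onto a closed interval $\Lambda$, then for all real $z,z'$,
$$
|\Pi z-z'|\le\max\{|z-z'|,\ \operatorname{dist}(z',\Lambda)\}.
$$
After step (2.3) at the cell $L$, the error is at most $B(L)+|\hat K_L(x)-f(x)|$. Apply the preceding inequality at each later step, with $z'=f(x)$. For any choice of radii, this yields
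$$
\begin{aligned}
|\hat f(x)-f(x)|\le{}&(m+1)\sigma_L+\max_{I\supseteq L}\|\hat K_I-K_If\|_\infty\\
&+B(L)+\max_{I\supseteq L}\big(\theta(L,I)\sigma_L-B(I)\big)_+ .
\end{aligned}\tag{4.8}
$$

By (4.2), the second term exceeds $\sqrt t\,\sigma_L$ with $P_\Omega$-probability at most $\sum_{j\ge0}2me^{-ct2^j}\le Ce^{-ct}$. By Lemma 4.2, the third exceeds $\sqrt{8t}\,\sigma_L$ with $P_\Omega$-probability at most $5e^D/\Phi(t)$.

The fourth term can exceed $\sqrt{8t}\,\sigma_L$ only through a cell $I$ with $\theta(L,I)^2\ge8t$. Since $x\notin H_t$, such a cell satisfies
$$
\theta(L,I)^2\sigma_L^2<8U(I)\sigma_I^2,\qquad\text{and hence}\qquad U(I)>|I|/|L| .
$$
Its contribution is therefore zero unless the event in (4.4) occurs. The total $P_\Omega$-probability of these events is at most $Ce^{-t/(2a)}\sum_{j\ge0}2^{-2j/5}$.

It remains to consider $\Omega^c$. We always have $R(x)\le A^2n$, and for $t\le A^2n$ we have $P(\Omega^c)\le2e^{-ct}$. Altogether,
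$$
P(R(x)>Ct)\le C/\Phi(t)+Ce^{-ct}.
$$
Condition (H) implies $\Phi(s)\le e^{Ds}$ for all $s\ge0$, so $e^{-ct}\le1/\Phi(ct/D)$. Thus this probability and, by Lemma 4.4, the length $|H_t|$ are both at most $C/\Phi(t/C)\le1/\Phi(t/C^2)$.

Rescaling $t$ proves the two bounds for large $t$. For the remaining $t$ they are trivial once $C$ is large. The last assertion follows from Fubini's theorem. $\square$

**Proof of Theorem 3.2.** Theorem 3.1 shows that (c) implies (a). Markov's inequality shows that (a) implies (b), with $3C$ in place of $C$.

Assume (b). Fix $v\ge1$ and $u\ge2v$. For large $n$, the events in (b) at $t=c_0v$ and at $t=c_0u$ hold together with probability above $1/4$, for every $F$. For the $F$ given by Lemma 4.5, they must therefore intersect the event (4.7). Consequently,
$$
c_0\frac vu\le\frac1{\Phi(c_0v/C)}\qquad\text{or}\qquad c_0e^{-v}\frac vu\le\frac1{\Phi(c_0u/C)} . \tag{4.9}
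$$

First take $u=2v$. The first alternative fails for large $v$, so $\Phi(2c_0v/C)\le2e^v/c_0$. Thus $\Phi$ grows at most exponentially.

Next, for large $s$, take
$$
v=2Cs/c_0^2,\qquad u=Cs\,\Phi(s)/c_0 .
$$
Then $u\ge2v$, $c_0v/u=2/\Phi(s)$ and $c_0v/C\ge s$. The first alternative in (4.9) fails again, and the second gives
$$
\Phi(s\Phi(s))\le\tfrac12\Phi(s)\,e^{2Cs/c_0^2}.
$$
The right side grows at most exponentially. This proves (H) for large $s$, and increasing $D$ extends it to all $s\ge1$. $\square$

**Proof of Theorem 3.3.** *Part 1.* Enlarging the radii can only decrease the last term of (4.8). By Lemma 4.2, the radius of a given flat cell is changed with $P_\Omega$-probability at most $5n^{-3}\le1/n$. So the proof of Theorem 3.1 gives (3.1).

Now take $t=C_1\log n$, where $C_1\ge\max\{t_0,4a\}$ is large. By a union bound over cells, the following three statements hold together with probability at least $1-C/n$.

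- Every flat cell has $V\le3\log n$, by Lemma 4.2.
- Every cell $I$ with $\sqrt t\,\sigma_I\le A$ has $\|\hat K_I-K_If\|_\infty\le\sqrt t\,\sigma_I$, by (4.2).
- Every cell $I$ with $v(I)\ge t$ has $V(I)>3\log n$, and hence infinite radius, by (4.3).

If $\theta(L,I)^2\ge t$, then $v(I)\ge t$, because $t\ge a\log n\ge a\log(|I|/|L|)$. The last term of (4.8) is therefore at most $\sqrt t\,\sigma_L$. Including the two trivial cases preceding (4.8), we obtain
$$
\sup_xR(x)\le C\{\log n+\Gamma(1+3\log n)\}.
$$

*Part 2.* Let $C$ be the constant in (3.1), and put
$$
v=\tfrac12\log n,\qquad u=\tfrac16c_0v\,\Phi(c_0v/C).
$$
By (H), $\Phi(s^2)\le e^{Ds}$ for $s\ge1$, so $u=n^{o(1)}$. Also $u/v\to\infty$. Hence Lemma 4.5 applies for large $n$.

For such $n$, (3.1) gives $E|\{R>c_0v\}|\le2/\Phi(c_0v/C)=c_0v/(3u)$. The first alternative in (4.7) thus has probability at most $1/3$. The second then has probability above $1/2$, and it implies $\operatorname{ess\,sup}R>c_0u$. $\square$

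**Proof of Corollary 3.1.** This gauge satisfies (H), since $\log\Phi(t\Phi(t))=O((\log t)^4)$ as $t\to\infty$. It grows faster than every power, so integrating the tail bound of Theorem 3.1 gives $E\int R^k\le C_k$. Jensen's and Markov's inequalities give the rest of part 1.

For part 2, take the continuous version of $f$. For $1/p<s<m$, the characterization of Besov spaces by local oscillations [23, Section 3.5] gives
$$
\|b(\cdot,h)\|_p\le CMh^s,\qquad0<h\le1.
$$
Let $\alpha=s/(2s+1)$. If $p=\infty$, then $r_n\le Cn^{-2\alpha}$. If $p<\infty$ and $\lambda\ge2n^{-\alpha}$, take $h=2/(n\lambda^2)$ to get
$$
|\{\sqrt{r_n}>\lambda\}|\le|\{b(\cdot,h)>\lambda/\sqrt2\}|\le C\,(n^{-\alpha}/\lambda)^{p(2s+1)} .
$$
In both cases $\|\sqrt{r_n}\|_{r'}\le Cn^{-\alpha}$ for any fixed $r'\in(r,p(2s+1))$. Since $|\hat f_\Phi-f|=\sqrt R\sqrt{r_n}$, Hölder's inequality and part 1 finish the proof. $\square$

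## Appendix

**Proof of Lemma 4.1.** Let $n_1\in[n/3,n]$ be the size of the subsample, and let $\hat F$ be its Kaplan–Meier estimator. Within the subsample, put
$$
\mathcal Y(s)=\#\{i:Z_i\ge s\},\qquad\mathcal N(s)=\#\{i:Z_i\le s,\ \delta_i=1\}.
$$
Let $\Omega_1=\{\mathcal Y(1)\ge n_1\eta^2/2\}$. Since $P(Z\ge1)\ge\eta^2$, Chernoff's bound gives the stated probability.

On $[0,1]$, the hazard rate $\lambda=f/(1-F)$ is at most $A/\eta$. The process $\mathcal N$ has unit jumps, and $\mathcal M=\mathcal N-\int_0^\cdot\mathcal Y\lambda\,ds$ is a martingale. On $\Omega_1$, the Duhamel identity [13,2] states that, for $x\le1$,
$$
\hat F(x)-F(x)=(1-F(x))\int_0^x\frac{1-\hat F(s-)}{1-F(s)}\,\frac{d\mathcal M(s)}{\mathcal Y(s)} .
$$
The product rule and Fubini's theorem then give
$$
\zeta(g)=\int_0^1g^\circ(s)\frac{1-\hat F(s-)}{\mathcal Y(s)}\,d\mathcal M(s),\qquad
g^\circ(s)=g(s)-\frac{\int_s^1gf}{1-F(s)} .
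$$
Here $|g^\circ|\le2$ and $\|g^\circ\|_2\le(1+A/\eta)\|g\|_2$.

Define the predictable process
$$
\chi(s)=n\,g^\circ(s)\,\frac{1-\hat F(s-)}{\mathcal Y(s)}\,1\{\mathcal Y(s)\ge n_1\eta^2/2\}.
$$
Then $|\chi|\le6|g^\circ|/\eta^2\le12/\eta^2$, and $n\zeta(g)=\int_0^1\chi\,d\mathcal M$ on $\Omega_1$. The stochastic exponential
$$
\exp\Big\{\int_0^\cdot\chi\,d\mathcal M-\int_0^\cdot(e^\chi-1-\chi)\,\mathcal Y\lambda\,ds\Big\}
$$
is a nonnegative local martingale, so its expectation is at most 1. Finally,
$$
\int_0^1(e^\chi-1-\chi)\,\mathcal Y\lambda\,ds\le\tfrac12e^{12/\eta^2}\cdot\frac{36}{\eta^4}\cdot\frac{nA}\eta\,\|g^\circ\|_2^2\le\kappa n\|g\|_2^2 .\qquad\square
$$

**Proof of Lemma 4.3.** For a nonrandom admissible $g$, Lemma 4.1 applied to $K_Ig-g$ gives
$$
E\big[e^{-S_I(g)}1_{\Omega_1}\big]\le\exp\Big\{-n\int g(f-K_If)+(2\kappa+1)n\|g\|_2^2\Big\}. \tag{A.1}
$$

*The sparse list.* Inequality (4.3) is trivial if $v(I)=0$. Otherwise let $\mathcal Q$ attain $v(I)$, and write $\theta_Q=\theta(Q,I)$. By (2.1), each $Q\in\mathcal Q$ has an index $k_Q$ with
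$$
\sqrt n\,|\langle f-K_If,\phi_{Q,k_Q}\rangle|\ge\theta_Q/m^{3/2}.
$$
Give $z_Q$ the sign of this inner product, and take
$$
|z_Q|=\lfloor\theta_Q/m^{3/2}\rfloor\ge\theta_Q/(2m^{3/2}).
$$
The corresponding $g$ is admissible, because $\|g\|_\infty\le\gamma\max_Q\theta_Q\sigma_Q\le2mA\gamma$.

Put $\Sigma=\sum z_Q^2\ge v(I)/(4m^3)$. Then $n\int g(f-K_If)\ge\gamma\Sigma$ and $n\|g\|_2^2=\gamma^2\Sigma$. The right side of (A.1) is at most $e^{-\gamma\Sigma/2}$, so
$$
P_\Omega\big(S_I(g)<\gamma\Sigma/4\big)\le e^{-\gamma\Sigma/4}.
$$

By the choice of $a$, we have $2\log W_Q\le2\theta_Q^2/a\le\gamma z_Q^2/16$. For large $t_0$ we also have $\log(8mz_Q^2)\le\gamma z_Q^2/16$. Thus $\log w\ge-\gamma\Sigma/8$. Since $\gamma\Sigma/8\ge v(I)/a$, this proves (4.3).

*The dense list.* Let $W$ be dense for $I$. Since $W>e^{t_0/a}$, we may assume that $W$ exceeds any given constant. With sums over the $W$ equal cells $Q$ of $I$, put
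$$
\Delta=\sum_QK_Qf-K_If,\qquad\hat\Delta=\sum_Q\hat K_Q'-\hat K_I',\qquad\mathcal E=n\|\Delta\|_2^2 .
$$
By (2.1), $\|\Delta\|_\infty\le2mA$ and $\mathcal E\ge W^{0.9}t/m^2\ge W^{0.9}$. By linearity and orthogonality,
$$
\hat\Delta-\Delta=\xi-K_I\xi,\qquad\langle\hat\Delta-\Delta,\Delta\rangle=\zeta'(\Delta),\qquad\text{where }\xi=\sum_{Q,k}\zeta'(\phi_{Q,k})\phi_{Q,k}.
$$

Consider the following event, which is determined by the second subsample:
$$
\max_{Q,k}|\zeta'(\phi_{Q,k})|\le W^{0.02}/\sqrt n,\qquad|\zeta'(\Delta)|\le\|\Delta\|_2^2/2. \tag{A.2}
$$
By (4.1) and $n|Q|\ge1$, it fails with $P_\Omega$-probability at most
$$
2mWe^{-cW^{0.02}}+2e^{-c\mathcal E}\le C/W.
$$

On (A.2) we have $\|\hat\Delta\|_\infty\le CW^{0.02}$, so $g=W^{-0.2}\hat\Delta$ is admissible. Moreover,
$$
n\int g(f-K_If)=nW^{-0.2}\langle\hat\Delta,\Delta\rangle\ge\tfrac12W^{-0.2}\mathcal E,
$$
$$
(2\kappa+1)n\|g\|_2^2\le CW^{-0.4}(\mathcal E+W^{1.04})\le\tfrac16W^{-0.2}\mathcal E .
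$$
Conditionally on the second subsample, the right side of (A.1) is then at most $\exp(-W^{0.7}/3)$. So $S_I(g)\ge W^{0.7}/6$ on $\Omega_1$, except with conditional probability at most $\exp(-W^{0.7}/6)$. Since $\log w=-\log W$, we conclude that
$$
P_\Omega\big(V(I)<W^{0.7}/7\big)\le C/W. \tag{A.3}
$$

*Proof of (4.4).* Suppose first that $U(I)=\Gamma(v(I)/(aD))>0$. Then $v(I)\ge t\ge aD$, and (H) gives $U(I)\le\Phi(U(I))\le e^{v(I)/a}$. By (2.2) and (4.3), the probability in (4.4) is at most
$$
e^{-v(I)/a}\le e^{-t/(2a)}U(I)^{-1/2},
$$
which suffices because $U(I)\ge1$.

Suppose instead that $U(I)=W^{5/4}$, with $W$ dense for $I$. Since $\Gamma(s)\ge s^2$, the inequality $V(I)\ge W^{0.7}/7$ implies
$$
\Gamma(1+V(I)/D)\ge W^{1.4}/(49D^2)\ge U(I).
$$
By (A.3), the probability in (4.4) is at most $C/W\le Ce^{-t/(2a)}U(I)^{-2/5}$. $\square$

## References

[1] B. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, SIAM J. Math. Anal. 24 (1993) 246–262.

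[2] P.K. Andersen, Ø. Borgan, R.D. Gill, N. Keiding, Statistical Models Based on Counting Processes, Springer, New York, 1993.

[3] Y. Baraud, Non-asymptotic minimax rates of testing in signal detection, Bernoulli 8 (2002) 577–606.

[4] L.D. Brown, M.G. Low, A constrained risk inequality with applications to nonparametric functional estimation, Ann. Statist. 24 (1996) 2524–2535.

[5] T. Cai, Adaptive wavelet estimation: A block thresholding and oracle inequality approach, Ann. Statist. 27 (1999) 898–924.

[6] T. Cai, M.G. Low, Nonparametric estimation over shrinking neighborhoods: Superefficiency and adaptation, Ann. Statist. 33 (2005) 184–213.

[7] T. Cai, M.G. Low, L.H. Zhao, Trade-offs between global and local risks in nonparametric function estimation, Bernoulli 13 (2007) 1–19.

[8] C. Chesneau, G. Lecué, Adapting to unknown smoothness by aggregation of thresholded wavelet estimators, arXiv:math/0612546.

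[9] E. Chicken, T. Cai, Block thresholding for density estimation: Local and global adaptivity, J. Multivariate Anal. 95 (2005) 76–106.

[10] D.L. Donoho, CART and best-ortho-basis: A connection, Ann. Statist. 25 (1997) 1870–1911.

[11] D.L. Donoho, I.M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994) 425–455.

[12] F. Gach, R. Nickl, V. Spokoiny, Spatially adaptive density estimation by localised Haar projections, arXiv:1111.2807.

[13] R.D. Gill, Censoring and Stochastic Integrals, Mathematisch Centrum, Amsterdam, 1980.

[14] A. Goldenshluger, A. Nemirovski, On spatially adaptive estimation of nonparametric regression, Math. Methods Statist. 6 (1997) 135–170.

[15] P. Hall, G. Kerkyacharian, D. Picard, Block threshold rules for curve estimation using kernel and wavelet methods, Ann. Statist. 26 (1998) 922–942.

[16] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

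[17] O.V. Lepski, E. Mammen, V.G. Spokoiny, Optimal spatial adaptation to inhomogeneous smoothness: An approach based on kernel estimates with variable bandwidth selectors, Ann. Statist. 25 (1997) 929–947.

[18] L. Li, On the block thresholding wavelet estimators with censored data, J. Multivariate Anal. 99 (2008) 1518–1543.

[19] V. Ročková, J. Rousseau, Ideal Bayesian spatial adaptation, arXiv:2105.12793.

[20] J. Schmidt-Hieber, On an estimator achieving the adaptive rate in nonparametric regression under $L^p$-loss for all $1\le p\le\infty$, arXiv:1303.3118.

[21] V.G. Spokoiny, Adaptive hypothesis testing using wavelets, Ann. Statist. 24 (1996) 2477–2498.

[22] V.G. Spokoiny, Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice, Ann. Statist. 26 (1998) 1356–1378.

[23] H. Triebel, Theory of Function Spaces II, Birkhäuser, Basel, 1992.

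[24] L. Wasserman, A. Ramdas, S. Balakrishnan, Universal inference, Proc. Natl. Acad. Sci. USA 117 (2020) 16880–16890.
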